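# Minimax Estimation of Neural Net Distance under a Query Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji and Liang showed that the neural net distance can be estimated from $n$ samples at rate $n^{-1/2}$. Their estimator requires a global maximization over discriminators. We determine how much of this rate survives for estimators that, like gradient training of a discriminator, see the two distributions only through approximate differences of expectations. With $N$ adaptive queries of tolerance $1/N$, the minimax error for ReLU networks over bounded distributions has order $(\log N)^{-1}$ under Frobenius constraints and $(\log N)^{-3/2}$ under row-wise $\ell_1$ constraints. Over sub-Gaussian distributions in dimension $h$, the orders are $(\log h/\log N)^{1/2}$ and $\log h/\log N$, so a polynomial budget does not even give consistency. The lower bounds are unconditional and hold at every depth and width. The upper bounds match them at every fixed depth, up to factors polylogarithmic in the inverse rate.

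## 1 Introduction

Many generative adversarial networks (GANs) compare a target distribution $\mu$ with a generated distribution $\nu$ through the *neural net distance* [2]

$$d_{\mathcal F}(\mu,\nu)=\sup_{f\in\mathcal F}\,\bigl|\mathbb E_\mu f-\mathbb E_\nu f\bigr|, \tag{1}$$

where $\mathcal F$ is a class of neural networks. Ji and Liang [1] studied the estimation of (1) from $n$ samples of $\mu$ and $m$ samples of $\nu$. They treated bounded and sub-Gaussian distributions, each under two norm constraints on the weights. In all four settings, the plug-in estimator $d_{\mathcal F}(\hat\mu_n,\hat\nu_m)$ attains the minimax rate $n^{-1/2}+m^{-1/2}$. This is also the rate for the kernel maximum mean discrepancy (MMD) [3].

The empirical MMD has a closed form, whereas the empirical neural net distance is the value of a nonconvex program. In practice that program is handled by gradient ascent, and each step uses an approximation of $\mathbb E_\mu\nabla_\theta f_\theta-\mathbb E_\nu\nabla_\theta f_\theta$. This raises two questions. (a) Can the guarantees of [1] be strengthened to hold for a procedure with polynomially many steps of this kind, perhaps one that trains a much larger network? (b) If not, what is the best attainable rate, and how does it depend on the distribution class, the norm and the depth?

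### 1.1 Our Contribution

We answer (a) in the negative and find the exponents in (b) for all four settings of [1]. The table shows the orders for ReLU networks of fixed depth, with $m=n$.

| Distributions | Constraint | Plug-in bound in [1] | Minimax error with budget $N$ |
|---|---|---|---|
| bounded | Frobenius | $n^{-1/2}$ | $(\log N)^{-1}$ |
| bounded | row-wise $\ell_1$ | $(\log h/n)^{1/2}$ | $(\log N)^{-3/2}$ |
| sub-Gaussian | Frobenius | $(h/n)^{1/2}$ | $(\log h/\log N)^{1/2}$ |
| sub-Gaussian | row-wise $\ell_1$ | $(h/n)^{1/2}$ | $\log h/\log N$ |

- In Section 3.1, we prove the four lower bounds with universal constants. They come from one pair of moment-matching distributions that put constant mass next to the kink of the ReLU and remain sub-Gaussian.
- In Section 3.2, we prove upper bounds with the same exponents at every fixed depth. The main tool, stated in Section 3.4, approximates a depth-$d$ network of any width to accuracy $\varepsilon$ by a polynomial of degree $O_d(\varepsilon^{-1}\log^{d-2}(1/\varepsilon))$. Layer-by-layer substitution gives degree $O_d(\varepsilon^{-(d-1)})$.
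- In Section 3.3, we deduce a nearly optimal dimension-free comparison with MMD, and the minimax rates under non-interactive local privacy. We also show that logarithmic rates persist in two broader models of computation.

### 1.2 Related Work

**Estimation of distances.** Minimax rates for other integral probability metrics were obtained in [3, 4]. Testing and evaluation against general discriminator classes were studied in [5, 6]. The bounded-support upper bounds of [1] use the Rademacher bounds of [7], which were refined in [8]. To our knowledge, matching bounds under a query budget were not known in any of the four settings.

**Statistical query lower bounds.** Our queries are the two-sample form of correlational statistical queries [9, 10]. Statistical query lower bounds for learning ReLUs and shallow networks under Gaussian inputs appear in [11, 12]. The closest precedents for our lower bound are the distribution-free results for Boolean classes in [13] and for large-margin classifiers in [14, 15]. Like [13], we hide the relevant coordinates by Sherstov's pattern matrix method [16], and Lemma 2 below is his computation. The four sharp exponents come from the pair of distributions to which we apply it.

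**Polynomial approximation of networks.** Building on the kernel of [17], Goel et al. [18] approximated bounded-weight ReLU networks with kernel norm $\exp(O_d(\varepsilon^{-(d-1)}))$. Multivariate Jackson inequalities give an exponent nearly linear in $1/\varepsilon$, but polynomial in the width [19]. Our exponent is nearly linear and independent of the width. The telescoping over accuracy levels in its proof is borrowed from multilevel Monte Carlo [20]. Quantum versions of that method estimate nested expectations with $\tilde O(1/\varepsilon)$ queries [21], which suggested our degree bound.

### 1.3 Notations

We write $\|\cdot\|$ for a Euclidean or Hilbert norm and $\mathbb B$ for the unit ball of $\mathbb R^h$. For a matrix, $\|W\|_F$ is the Frobenius norm and $\|W\|_{1,\infty}$ is the largest $\ell_1$ norm of a row. For a polynomial $p$, $\|p\|_c$ is the sum of the absolute values of its coefficients. The positive constants $c,C$ are universal, and $C_d$ depends only on $d$. Their values may change between occurrences.

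## 2 Preliminaries and Problem Formulations

### 2.1 Neural Net Distance

Let $\sigma(t)=\max\{t,0\}$. Fix a depth $d\ge2$ and any positive hidden widths. The class $\mathcal F$ consists of the functions

$$f(x)=w_d^T\sigma\bigl(W_{d-1}\sigma(\cdots\sigma(W_1x))\bigr),\qquad x\in\mathbb R^h,$$

with parameters in one of two sets:

- $\mathcal W_F$ requires $\|W_i\|_F\le1$ for all $i$, and $\|w_d\|\le1$.
- $\mathcal W_{1,\infty}$ requires $\|W_i\|_{1,\infty}\le1$ for all $i$, and $\|w_d\|_1\le1$.

The class $\mathcal P_{\rm B}$ contains all distributions on $\mathbb B$. The class $\mathcal P_{\rm uB}$ contains the distributions with unbounded support that satisfy

$$\|\mathbb Ex\|\le1,\qquad \mathbb E e^{a^T(x-\mathbb Ex)}\le e^{\|a\|^2/2}\quad\text{for all }a\in\mathbb R^h .$$

These are the classes of [1] with layer bounds $M(i)=1$ and data scale $\Gamma=1$. By homogeneity, general values multiply all our error bounds by $\Gamma\prod_iM(i)$.

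### 2.2 Minimax Estimation with a Query Budget

A *query* is a measurable map $g$ from $\mathbb R^h$ to the unit ball of a Hilbert space. An oracle of tolerance $\tau$ answers with any vector within distance $\tau$ of $\int g\,d(\mu-\nu)$. An *estimator with budget $N$* makes at most $N$ queries of tolerance $1/N$ and then outputs a number $\hat d$. It may be randomized and adaptive, and its other computations are unrestricted.

As usual for statistical queries, the tolerance models sampling and numerical error. Polynomially many steps at the sampling accuracy $n^{-1/2}$ correspond to $N=n^{O(1)}$. One query can return the entire gradient of an auxiliary discriminator of any architecture, once its per-example gradients are scaled or clipped to norm one. The model therefore allows restarts, momentum, overparameterization and learned kernels.

Throughout, $N$ exceeds a universal constant and, unless stated otherwise,

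$$\log^2N\le h\le\sqrt N . \tag{2}$$

Define $\kappa$ and $\gamma$ as follows.

| Class $\mathcal P$ | $\kappa$ | $\gamma$ for $\mathcal W_F$ | $\gamma$ for $\mathcal W_{1,\infty}$ |
|---|---|---|---|
| $\mathcal P_{\rm B}$ | $\log N$ | $1$ | $3/2$ |
| $\mathcal P_{\rm uB}$ | $\log N/\log h$ | $1/2$ | $1$ |

## 3 Main Results

### 3.1 Minimax Lower Bound

**Theorem 1.** *In each of the four settings, for every depth and all widths,*

$$\inf_{\hat d}\ \sup_{\mu,\nu\in\mathcal P}\ \sup_{\rm oracle}\ \mathbb P\bigl\{|\hat d-d_{\mathcal F}(\mu,\nu)|\ge c\,\kappa^{-\gamma}\bigr\}\ge\frac14,$$

*where the infimum is over estimators with budget $N$.*

The proof is in Appendix A. Tolerance alone does not explain the bound. On $\mathcal P_{\rm B}$, an estimator with unlimited queries could query a fine net of $\mathcal F$ and achieve error $O(1/N)$.

**Corollary 1.** *Fix an integer $A\ge2$ and let $h$ be sufficiently large. Over $\mathcal P_{\rm uB}$, every estimator with budget $h^A$ has worst-case error at least $cA^{-\gamma}$ with probability at least $1/4$.*

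This is Theorem 1 with $\kappa=A$. In contrast, at fixed depth the plug-in error tends to zero as soon as $n,m\gg h$ [1, Theorem 3].

### 3.2 Approximation-based Upper Bound

**Theorem 2.** *In each of the four settings, there is a deterministic estimator with budget $N$, using only non-adaptive scalar queries, such that for all $\mu,\nu\in\mathcal P$ and every oracle,*

$$|\hat d-d_{\mathcal F}(\mu,\nu)|\le
\begin{cases}C_d\,\kappa^{-\gamma}(\log\kappa)^{d-2}&\text{for }\mathcal W_F,\\[2pt]
C_d\,\kappa^{-\gamma}(\log\kappa)^{d}&\text{for }\mathcal W_{1,\infty}.\end{cases}$$

The proof is outlined in Section 3.4. The theorem bounds the queries of the estimator and makes no claim about its running time.

### 3.3 Optimality of the Rates and Discussions

Comparing Theorems 1 and 2 gives three conclusions.

- The minimax error is $\kappa^{-\gamma+o(1)}$ as $\kappa\to\infty$, at every fixed depth. For $d=2$ and $\mathcal W_F$, it is determined up to a constant factor.
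- The two norm constraints give the same exponent of the sample size in [1], but different exponents here.
- Neither adaptivity nor a fixed increase in depth changes the exponent.

The next four statements are proved in Appendix D. Recall that a kernel with feature map $\Phi$ defines $\mathrm{MMD}(\mu,\nu)=\|\int\Phi\,d(\mu-\nu)\|$.

**Corollary 2 (comparison with MMD).** *Consider $\mathcal P_{\rm B}$ and $\mathcal W_F$.*

**(I)** *In every dimension, for the kernel $1/(2-x^Ty)$,*

$$\mathrm{MMD}(\mu,\nu)\le\frac1N\quad\Longrightarrow\quad d_{\mathcal F}(\mu,\nu)\le C_d\frac{(\log\log N)^{d-2}}{\log N}.$$

**(II)** *If $h\ge\log^2N$, then every kernel bounded by one admits $\mu,\nu$ with $\mathrm{MMD}(\mu,\nu)\le1/N$ and $d_{\mathcal F}(\mu,\nu)\ge c/\log N$.*

The same rates govern a problem with i.i.d. samples and no oracle. In a *non-interactive locally private* protocol, each sample is released through its own channel $R$. The channels are fixed in advance and satisfy $R(A\mid x)\le e\,R(A\mid x')$ for all $A,x,x'$.

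**Corollary 3 (local privacy).** *Let $n\le m$, with $n$ sufficiently large and $\log^2n\le h\le n^{1/8}$. Define $\kappa$ using $N=n$. The lower bound of Theorem 1 holds for every such protocol. Some such protocol attains the bound of Theorem 2 with probability at least $3/4$.*

Our queries do not cover methods that use the two distributions separately, such as gradient penalties, or methods that inspect individual samples. Standard arguments show that these freedoms do not restore a polynomial rate. The first uses the correlation between a ReLU and a parity, as in [11].

**Proposition 1.** *If the estimator may query $\int g\,d\mu$ and $\int g\,d\nu$ separately, Theorem 1 holds with $\gamma+1/2$ in place of $\gamma$.*

The second parallels the hardness of ReLU training in [22]. It uses the following consequence of the randomized Gap Exponential Time Hypothesis [23, 24].

**Assumption 1.** There are constants $\Delta,c_0>0$ for which no randomized algorithm running in time $2^{c_0V}$ approximates the maximum cut of every $V$-vertex graph of degree at most $\Delta$ within $c_0V$, with probability $2/3$.

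**Proposition 2.** *Consider $\mathcal P_{\rm B}$ and $\mathcal W_F$, at any depth, with $m=n$. Under Assumption 1, no estimator running in time polynomial in $n$ and $h$ has error $o((\log n)^{-1/2})$ with probability $3/4$, uniformly over $h,\mu,\nu$.*

The empirical MMD takes $O(n^2h)$ operations and has error $O(n^{-1/2})$. By Corollary 2(I), it distinguishes $\mu=\nu$ from $d_{\mathcal F}(\mu,\nu)\ge(\log n)^{-1+o(1)}$. Under Assumption 1, polynomial-time testing is therefore possible at a strictly finer scale than polynomial-time estimation.

### 3.4 Proof Outline for Theorem 2

**Step 1: A width-free polynomial approximation.** Let $\mathcal G_1$ be the linear forms on $\mathbb R^r$ with coefficients of $\ell_1$ norm at most one. Let $\mathcal G_{j+1}$ consist of the finite sums $\sum_ia_i\phi_i(g_i)$, where $g_i\in\mathcal G_j$, $\sum_i|a_i|\le1$, and each $\phi_i:\mathbb R\to\mathbb R$ is $1$-Lipschitz.

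**Theorem 3.** *Let $d\ge2$, $F\in\mathcal G_d$, and let $k\ge2$ be an integer. There is a real polynomial $p$ with $\deg p\le k$ and $\|p\|_c\le e^k$ such that*

$$\sup_{u\in[-1,1]^r}|F(u)-F(0)-p(u)|\le\delta_k:=C_d\frac{(\log k)^{d-2}}{k}.$$

To prove it, we split the input of each neuron into corrections of magnitude about $2^{-l}$ and degree about $2^l$. The corrections of high degree are small, so only low powers of them are needed. Each layer then costs one logarithmic factor. The details are in Appendix B.

**Step 2: Bounded distributions.** For $\mathcal W_F$, Theorem 3 places every network near a ball in one fixed Hilbert space. For $\mathcal W_{1,\infty}$, we first reduce the dimension and then cover $\mathbb B$ by cubes of radius $k^{-1/2}$. Applying Theorem 3 on each cube gains a factor $k^{-1/2}$. In both cases we convert the Hilbert space features into scalar queries.

**Step 3: Sub-Gaussian distributions.** We query truncated monomials of degree up to $k\asymp\kappa$. Theorem 3 is applied on a cube of radius about $\sqrt k$ for $\mathcal W_F$, and about $\sqrt{\log k}$ for $\mathcal W_{1,\infty}$. Steps 2 and 3 are carried out in Appendix C.

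## 4 Conclusion

The parametric rates of [1] cannot be attained with a polynomial budget of queries to $\mu-\nu$. We identified the logarithmic rates that replace them in all four settings and at every fixed depth. Two questions remain open: whether the factors $\log\kappa$ in Theorem 2 are needed, and where in $[\gamma,\gamma+1/2]$ the exponent lies when $\mu$ and $\nu$ may be queried separately.

## Appendix A. Proof of Theorem 1

### A.1 A moment-matching pair

For a vector $z$ and an index set $S$, write $z_S=\prod_{l\in S}z_l$.

**Lemma 1.** *There is a universal $C_0\ge1$ with the following property. For every integer $k\ge2$ and $K=4k$, there are mean-zero distributions $\pi_0,\pi_1$ on $\{\pm1\}^K$ such that:*

1. *$\mathbb E_{\pi_0}z_S=\mathbb E_{\pi_1}z_S$ whenever $|S|\le2k$;*
2. *$\mathbb E_{\pi_1}\sigma(\sum_lz_l)-\mathbb E_{\pi_0}\sigma(\sum_lz_l)\ge1/20$;*
3. *$\mathbb E_{\pi_i}e^{a^Tz}\le e^{C_0^2\|a\|^2/2}$ for all $a$ and $i=0,1$.*

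*Proof.* Let $q$ be an even polynomial of degree at most $2k$. Lagrange interpolation in the variable $t^2$ gives $q(1/2)=\sum_{j=0}^k\lambda_jq(j)$, where

$$\lambda_0=\prod_{l=1}^k\Bigl(1-\frac1{4l^2}\Bigr)\le\frac{45}{64},\qquad
\lambda_j=(-1)^{j-1}\frac{2\lambda_0r_j}{4j^2-1}\quad(j\ge1),$$

and

$$r_j=\frac{(k!)^2}{(k-j)!\,(k+j)!}=\prod_{i=1}^j\Bigl(1-\frac{2i-1}{k+i}\Bigr)\le e^{-j^2/(2k)}.$$

Here we used $\prod_{1\le l\le k,\,l\ne j}l^2/(l^2-j^2)=2(-1)^{j-1}r_j$.

The signed measure $\eta=\delta_{1/2}-\sum_j\lambda_j\delta_j$ annihilates every such $q$, including constants. Since $\sum_{j\ge1}(4j^2-1)^{-1}=1/2$, its total variation is at most $1+2\lambda_0\le5/2$. Normalizing its positive and negative parts gives $\eta=Z(\eta_1-\eta_0)$, with probability measures $\eta_0,\eta_1$ and $1\le Z\le5/4$. The terms $j\lambda_j$, $j\ge1$, alternate in sign and decrease in magnitude. Hence

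$$\int t\,d\eta\ge\frac12-\lambda_1\ge\frac12-\frac23\cdot\frac{45}{64}=\frac1{32}.$$

To sample from $\pi_i$, draw $t\sim\eta_i$ and then draw $z$ uniformly subject to $|U|=4t$, where $U=\sum_lz_l$. This is possible because $4t$ is an even integer in $[0,K]$. The law is invariant under $z\mapsto-z$.

By Minsky–Papert symmetrization, the mean of $z_S$ on a slice $\{U=u\}$ is a polynomial in $u$ of degree at most $|S|$. Averaging over $\pm u$ makes it even, which proves property 1. Property 2 follows from $\mathbb E_{\pi_i}\sigma(U)=2\int t\,d\eta_i$ and $2/(32Z)\ge1/20$.

For property 3, the bound on $r_j$ gives

$$\mathbb E_{\pi_i}e^{U^2/(8K)}\le\int e^{t^2/(2k)}\,d|\eta|\le e^{1/16}+2\lambda_0\le3.$$

As $U$ is symmetric, it follows that $\mathbb Ee^{sU/\sqrt K}\le e^{Cs^2}$ for all real $s$.

Given $U$, the coordinates of $z$ are negatively associated [25]. In particular, $\mathbb E\prod_l\varphi_l(z_l)\le\prod_l\mathbb E\varphi_l(z_l)$ holds conditionally for nonnegative functions that are all nondecreasing or all nonincreasing. Split $a$ into its positive and negative parts. Cauchy–Schwarz, this inequality and Hoeffding's lemma then give

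$$\mathbb E\bigl[e^{a^T(z-\mathbb E[z\mid U])}\mid U\bigr]\le e^{\|a\|^2}.$$

Finally, $a^T\mathbb E[z\mid U]=(\sum_la_l)U/K$ and $|\sum_la_l|\le\sqrt K\|a\|$. Combining the two bounds proves property 3. ∎

### A.2 Hiding the pair

Fix an integer $b\ge2$, and let $\theta=(v,s)$ be uniform on $\{1,\dots,b\}^K\times\{\pm1\}^K$. For a distribution $\pi$ on $\{\pm1\}^K$, define $P_{\theta,\pi}$ on $\{\pm1\}^{K\times b}$ as follows. Draw $z\sim\pi$, set $y_{l,v_l}=s_lz_l$ for each $l$, and fill the other entries of $y$ with independent uniform signs.

**Lemma 2** (after [16]). *Suppose $\mathbb E_\pi z_S=\mathbb E_{\pi'}z_S$ for $|S|\le2k$. For every Hilbert-valued $g$ with $\|g\|\le1$ pointwise,*

$$\mathbb E_\theta\Bigl\|\int g\,d(P_{\theta,\pi}-P_{\theta,\pi'})\Bigr\|^2\le4b^{-2k}.$$

*Proof.* Expand $g(y)=\sum_T\hat g(T)y_T$ and put $S_v=\{(l,v_l):l\in S\}$. The integral equals

$$\sum_{|S|>2k}(\mathbb E_\pi z_S-\mathbb E_{\pi'}z_S)\,s_S\,\hat g(S_v).$$

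By orthogonality, its mean square over $s$ is at most $4\sum_{|S|>2k}\|\hat g(S_v)\|^2$. A given $T$ can equal $S_v$ for at most one $S$, and then does so with probability $b^{-|S|}$. Parseval's identity completes the proof. ∎

### A.3 Completing the proof

We map $y$ to a point $x\in\mathbb R^h$.

**Case 1: $\mathcal P_{\rm B}$.** Take $b=2$, $k=\lceil2\log_2N\rceil$ and $\rho=(2K)^{-1/2}$. Let $x$ be $\rho y$ padded with zeros. This is possible because $2K\le\log^2N\le h$.

**Case 2: $\mathcal P_{\rm uB}$.** Take $k=\lceil6\kappa\rceil$, $b=\lfloor(h-1)/K\rfloor$ and $\rho=1/C_0$. Let $x$ be $\rho y$ padded with independent standard Gaussians. There is at least one such coordinate. By (2), $K\le28\sqrt h$, so $b\ge h^{1/3}$ for large $N$.

In both cases $K\le C\kappa$ and $b^{2k}\ge N^4$. Let $\mu_\theta$ and $\nu_\theta$ be the laws of $x$ obtained from $\pi_1$ and $\pi_0$. They belong to $\mathcal P$, using property 3 in Case 2. Averaging a query $g$ over the padding and applying Lemma 2 yields

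$$\mathbb E_\theta\Bigl\|\int g\,d(\mu_\theta-\nu_\theta)\Bigr\|^2\le4N^{-4}. \tag{3}$$

Put $\beta=K^{-1/2}$ for $\mathcal W_F$ and $\beta=K^{-1}$ for $\mathcal W_{1,\infty}$. Let $w$ have entries $\beta s_l$ at the positions $(l,v_l)$ and zeros elsewhere. Since $\sigma\circ\sigma=\sigma$, the function $\sigma(w^Tx)$ lies in $\mathcal F$ at every depth and width. Property 2 gives

$$d_{\mathcal F}(\mu_\theta,\nu_\theta)\ge D:=\rho\beta/20\ge c\,\kappa^{-\gamma}. \tag{4}$$

Use the oracle that answers zero whenever zero is admissible, and answers exactly otherwise. Run the estimator with all answers equal to zero, and call its output $\hat d_0$. This is its actual behavior when $\mu=\nu$, and the queries in this run are independent of $\theta$.

By (3), Markov's inequality and a union bound, the run on $(\mu_\theta,\nu_\theta)$ differs from the zero run with probability at most $N\cdot N^2\cdot4N^{-4}\le1/4$, on average over $\theta$. Fix a $\theta$ satisfying this bound.

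If $\mathbb P(\hat d_0\ge D/2)\ge1/2$, the error at $\mu=\nu$ is at least $D/2$ with probability at least $1/2$. Otherwise, the error at $(\mu_\theta,\nu_\theta)$ is at least $D/2$ with probability at least $1/4$. ∎

## Appendix B. Proof of Theorem 3

All sup norms of networks and polynomials below are over $[-1,1]^r$. Replace each $g_i$ by $g_i-g_i(0)$ and each $\phi_i(t)$ by $\phi_i(t+g_i(0))-\phi_i(g_i(0))$. We may then assume that all activations vanish at zero, so every function in the network is bounded by one.

Say that a polynomial has *size at most $s$* if its degree is at most $s$ and its coefficient norm is at most $e^s$. Size bounds add under multiplication. They are preserved by linear combinations with coefficients of $\ell_1$ norm at most one, and by taking real parts.

**Taylor approximation.** Let $q$ be a real polynomial of size at most $s$, where $s\ge1$, with $\|q\|_\infty\le1$. For real $t$ and a positive integer $T\ge e^2|t|$, put $E=\sum_{j<T}(\mathrm itq)^j/j!$. Then

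$$\|E-e^{\mathrm itq}\|_\infty\le\frac{|t|^T}{T!}\le e^{-T},\qquad E\text{ has size at most }2sT, \tag{5}$$

because $\|E\|_c\le e^{sT+|t|}$.

**Trigonometric approximation.** Given an activation $\phi$, extend its restriction to $[-\pi/2,\pi/2]$ by reflection to a $2\pi$-periodic $1$-Lipschitz function $\tilde\phi$. Jackson's theorem states that such a function is within $C/\Omega$ of a trigonometric polynomial of degree $\Omega$. For each integer $L\ge1$, we therefore have

$$\sup_{t\in\mathbb R}\Bigl|\tilde\phi(t)-\sum_{|\omega|\le\Omega}c_\omega e^{\mathrm i\omega t}\Bigr|\le2^{-L},\qquad \Omega\le C2^L,\qquad|c_\omega|\le3. \tag{6}$$

**Claim.** *For each $j\ge2$ there is a constant $A_j\ge1$ such that every centered $g\in\mathcal G_j$ and every integer $L\ge0$ admit a real polynomial $p_L$ with $\|g-p_L\|_\infty\le2^{-L}$ and size at most $A_j(L+1)^{j-2}2^L$.*

For $L=0$, take $p_0=0$. For $L\ge1$, it suffices to treat a single neuron $\phi(g)$, since the outer linear combination preserves both bounds.

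*Base case.* Let $g\in\mathcal G_1$, which has size at most one. Substitute $g$ in (6) and apply (5) to each exponential with $T=\lceil C2^L\rceil$. For large $C$, the real part of the result approximates $\phi(g)$ within $2\cdot2^{-L}$ and has size $O(2^L)$. Replacing $L$ by $L+1$ proves the claim for $j=2$.

*Inductive step.* Let $g\in\mathcal G_j$, $j\ge2$, have approximants $p_0=0,p_1,\dots,p_L$. Set

$$A=A_j(L+1)^{j-2},\qquad q_l=\tfrac13\,2^l(p_l-p_{l-1}).$$

Then $\|q_l\|_\infty\le1$, and $q_l$ has size at most $2A2^l$. Moreover,

$$e^{\mathrm i\omega p_L}=\prod_{l=1}^L\exp\bigl(3\mathrm i\,\omega2^{-l}q_l\bigr).$$

For $|\omega|\le\Omega$, apply (5) to the $l$-th factor with $T_l=\lceil C(2^{L-l}+L)\rceil$. For large $C$, each factor has error at most

$$\xi=\frac{2^{-L}}{6L(2\Omega+1)}.$$

The exact factors have modulus one. Hence the product $E_\omega$ of their approximants has error at most $(1+\xi)^L-1\le2L\xi$. Its size is at most

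$$\sum_{l=1}^L4A2^lT_l\le CA\sum_{l=1}^L(2^L+L2^l)\le CAL2^L .$$

Thus $P=\operatorname{Re}\sum_\omega c_\omega E_\omega$ also has size at most $CAL2^L$. Since $\phi(g)=\tilde\phi(g)$ on the cube,

$$\|\phi(g)-P\|_\infty\le\|g-p_L\|_\infty+2^{-L}+3(2\Omega+1)\cdot2L\xi\le3\cdot2^{-L}.$$

Replacing $L$ by $L+2$ proves the claim for $j+1$.

To deduce Theorem 3, take the largest $L\ge0$ with $A_d(L+1)^{d-2}2^L\le k$. Then $2^{-L}\le C_d(\log k)^{d-2}/k$. If there is no such $L$, then $k<A_d$ and $p=0$ suffices. ∎

## Appendix C. Proof of Theorem 2

### C.1 A normal form

We use the rescaling behind the path norm of [26]. Let $\mathcal N_1=\{x\mapsto w^Tx:\|w\|\le1\}$. Let $\mathcal N_{j+1}$ consist of the finite sums $\sum_ia_i\sigma(g_i)$ with $g_i\in\mathcal N_j$ and $\sum_i|a_i|\le1$.

Both parameter sets give $\mathcal F\subseteq\mathcal N_d$. This is immediate for $\mathcal W_{1,\infty}$. For $\mathcal W_F$, the preactivations of layer $j$ can be written as $(v_ig_i)_i$ with $g_i\in\mathcal N_j$, $v\ge0$ and $\|v\|\le1$. In the first layer, $v$ lists the row norms of $W_1$. A subsequent layer $W$ replaces $v$ by $|W|v$, where $|W|$ is the entrywise absolute value, and $\||W|v\|\le\|W\|_F\|v\|\le1$.

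Every $f\in\mathcal N_d$ is $1$-Lipschitz and has the form

$$f(x)=F(u),\qquad u_i=a_i^Tx,\qquad\|a_i\|\le1, \tag{7}$$

where $F\in\mathcal G_d$ is positively homogeneous and $|F(u)|\le\|u\|_\infty$. For $\mathcal W_{1,\infty}$, the function $f$ itself lies in $\mathcal G_d$, and

$$|f(x)-f(x')|\le\sum_j\zeta_j|x_j-x_j'|,\qquad\zeta_j\ge0,\qquad\sum_j\zeta_j\le1, \tag{8}$$

with $\zeta^T=|w_d|^T|W_{d-1}|\cdots|W_1|$.

By induction, each function in $\mathcal N_j$ has $L^2$ norm at most $\sqrt2$ under every distribution in either class. Hence $d_{\mathcal F}\le2\sqrt2$. We may therefore assume that $\kappa$ exceeds a large constant depending on $d$, since otherwise $\hat d=0$ suffices. By (2), $N$ and $h$ are then large as well.

### C.2 The class $\mathcal P_{\rm B}$

**Lemma 3.** *Let $\kappa^{-2}\le\varepsilon\le1$ and $B=N^{1/8}$. Suppose $\Phi$ maps $\mathbb B$ into the unit ball of a Hilbert space, and every $f\in\mathcal F$ satisfies*

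$$\sup_{x\in\mathbb B}|f(x)-\langle\beta_f,\Phi(x)\rangle|\le\varepsilon\quad\text{for some }\|\beta_f\|\le B.$$

*Then a deterministic estimator with budget $N$ and non-adaptive scalar queries has error at most $C\varepsilon$.*

*Proof.* Take an $\varepsilon$-net $X\subset\mathbb B$ with $|X|\le(3/\varepsilon)^h$. Let $[x]$ be a nearest net point, with ties broken in a fixed order.

By [7, Theorems 1 and 2], the Rademacher complexity of $\mathcal F$ on $M$ points of $\mathbb B$ is at most $C\sqrt{(d+\log h)/M}$. Take $M=\lceil C(d+\log h)/\varepsilon^2\rceil$. Symmetrization and rounding show that every distribution on $\mathbb B$ is within $2\varepsilon$, in $d_{\mathcal F}$, of the uniform distribution on a list of $M$ net points. Choose a maximizing discriminator for each pair of lists. This gives $\mathcal F_0\subseteq\mathcal F$ with $|\mathcal F_0|\le|X|^{2M}$ and

$$d_{\mathcal F}-8\varepsilon\le d_{\mathcal F_0}\le d_{\mathcal F}.$$

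Grothendieck's inequality says that a finite matrix of inner products of vectors of norm at most one is twice a convex combination of rank-one sign matrices. Apply it to $(\langle\beta_f,\Phi(x)\rangle/B)_{f\in\mathcal F_0,x\in X}$, and sample $Q$ terms of the combination. Hoeffding's inequality and a union bound give signs $s_i(f)$ and functions $g_i:X\to\{\pm1\}$ with

$$\Bigl|f(x)-\frac{2B}Q\sum_{i=1}^Qs_i(f)g_i([x])\Bigr|\le3\varepsilon\qquad(f\in\mathcal F_0,\ x\in\mathbb B).$$

Using $h\le\sqrt N$, the number of terms required is

$$Q\le CB^2\varepsilon^{-2}\log(2|\mathcal F_0||X|)\le C_dN^{3/4}(\log N)^C\le N.$$

Query the functions $g_i([\cdot])$, obtaining answers $A_i$, and output

$$\hat d=\max_{f\in\mathcal F_0}\Bigl|\frac{2B}Q\sum_is_i(f)A_i\Bigr|.$$

The error is at most $14\varepsilon+2B/N\le C\varepsilon$. ∎

**Case 1: parameter set $\mathcal W_F$.** Let

$$\Phi(x)=\bigoplus_{j\ge0}2^{-(j+1)/2}x^{\otimes j}.$$

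Its kernel is $1/(2-x^Ty)$, and $\|\Phi\|\le1$ on $\mathbb B$. Apply Theorem 3 to $F$ in (7). A monomial of degree $j$ in $u$ equals $\langle a_{i_1}\otimes\cdots\otimes a_{i_j},x^{\otimes j}\rangle$. Therefore

$$\sup_{\mathbb B}|f-\langle\beta_f,\Phi\rangle|\le\delta_k,\qquad\|\beta_f\|\le2^{(k+1)/2}e^k\le e^{2k}. \tag{9}$$

Take $k=\lfloor\kappa/16\rfloor$ and apply Lemma 3.

**Case 2: parameter set $\mathcal W_{1,\infty}$.** Fix $k\ge2$. We first construct features on the unit ball of $\mathbb R^r$, where $r=k^3$.

Round each coordinate of $x$ toward zero to a multiple of $k^{-1/2}$, obtaining $\bar x$. The integer vector $\sqrt k\,\bar x$ has squared Euclidean norm at most $k$, hence $\ell_1$ norm at most $k$. So $\bar x$ takes at most $(2r+1)^k$ values. Put $u=\sqrt k(x-\bar x)\in[-1,1]^r$.

For each possible value $v$ of $\bar x$, the function $u\mapsto\sqrt kf(v+u/\sqrt k)$ lies in $\mathcal G_d$, with shifted ReLUs in the first layer. Theorem 3 gives polynomials $p_v$ such that

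$$|f(x)-f(\bar x)-k^{-1/2}p_{\bar x}(u)|\le k^{-1/2}\delta_k .$$

The approximant is a combination of the features $\mathbf 1\{\bar x=v\}u^\alpha$ with $|\alpha|\le k$. There are $J\le(2r+1)^k(r+1)^k$ such features, each bounded by one, and each coefficient is at most $1+e^k$ in magnitude. Dividing the feature vector by $\sqrt J$ gives a map $\Phi_0$ with $\|\Phi_0\|\le1$ and $\|\beta_f\|\le J(1+e^k)\le e^{Ck\log k}$.

For general $h$, use a CountSketch matrix $S\in\mathbb R^{r\times h}$ [27]. Its columns are independent, and each has a single nonzero entry, a uniform sign in a uniform row. For $x\in\mathbb B$, direct expansion gives

$$\mathbb E\bigl((S^TSx)_j-x_j\bigr)^2\le\frac1r,\qquad\mathbb E\|Sx\|^2=\|x\|^2,\qquad\operatorname{Var}\|Sx\|^2\le\frac2r .$$

Let $\Pi$ be the projection onto the unit ball of $\mathbb R^r$. Then

$$\mathbb E\|Sx-\Pi(Sx)\|\le\tfrac12\,\mathbb E(\|Sx\|^2-1)_+\le r^{-1/2}.$$

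Since $\|Sw\|_1\le\|w\|_1$, the function $f\circ S^T$ is a $\mathcal W_{1,\infty}$ network on $\mathbb R^r$, and in particular is $1$-Lipschitz. Together with (8), these bounds give

$$\bigl|f(x)-\mathbb E_Sf(S^T\Pi(Sx))\bigr|\le2r^{-1/2}=2k^{-3/2}.$$

Now take

$$\Phi(x)=\bigoplus_S\sqrt{\mathbb P(S)}\,\Phi_0(\Pi(Sx)),\qquad\beta_f=\bigoplus_S\sqrt{\mathbb P(S)}\,\beta_{f\circ S^T}.$$

The norm bounds are unchanged, and the uniform error is at most $C_dk^{-3/2}(\log k)^{d-2}$. For $k=\lfloor c\kappa/\log\kappa\rfloor$ with $c$ small, we have $\|\beta_f\|\le N^{1/8}$. Lemma 3 gives error at most $C_d\kappa^{-3/2}(\log\kappa)^{d-1/2}$.

### C.3 The class $\mathcal P_{\rm uB}$

Let $k=\lfloor\kappa/8\rfloor$. There are at most $(h+1)^k\le h^{2k}\le N^{1/4}$ multi-indices $\alpha$ with $|\alpha|\le k$, and we make one query for each. The estimator chooses any $\mu',\nu'\in\mathcal P_{\rm uB}$ for which all the answers are admissible, and outputs $d_{\mathcal F}(\mu',\nu')$. The true pair is one such choice.

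Put $\Lambda=\mu-\nu-\mu'+\nu'$ and $\lambda=(\mu+\nu+\mu'+\nu')/4$. Each query $g$ satisfies $|\int g\,d\Lambda|\le2/N$. The estimation error is at most $\sup_{f\in\mathcal F}|\int f\,d\Lambda|$, and for any approximant $P$,

$$\Bigl|\int f\,d\Lambda\Bigr|\le4\|f-P\|_{L^1(\lambda)}+\Bigl|\int P\,d\Lambda\Bigr|. \tag{10}$$

Below, $\operatorname{clip}$ denotes coordinatewise truncation to $[-1,1]$.

**Case 1: parameter set $\mathcal W_F$.** Query $g_\alpha=\operatorname{clip}(x^\alpha/\sqrt N)$. Every distribution in the class satisfies $\|a^Tx\|_{L^q}\le C_1\sqrt q$ for $\|a\|\le1$ and $q\ge1$, with a universal $C_1\ge1$. By Hölder's inequality and $k\le\sqrt h$, we get $\mathbb Ex^{2\alpha}\le(Ck)^k\le h^k$. Thus $\mathbb E|x^\alpha-\sqrt Ng_\alpha|\le h^k/\sqrt N$, and

$$\Bigl|\int x^\alpha\,d\Lambda\Bigr|\le6h^k/\sqrt N. \tag{11}$$

We next reduce the width by Maurey's sampling argument. Every $g\in\mathcal N_j$ is within $(j-1)\sqrt{2/k}$ in $L^2(\lambda)$ of a member of $\mathcal N_j$ that uses at most $k^{j-1}$ linear forms. Indeed, replacing $\sum_ia_i\sigma(g_i)$ by an average of $k$ independent unbiased samples from $\{0,\pm\sigma(g_i)\}$ has mean squared error at most $2/k$. Fix a good sample and apply induction to the selected $g_i$.

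So $f$ is within $d\sqrt{2/k}$ of a function $F(u)$ of the form (7), where $u$ has $r\le k^{d-1}$ coordinates. Let $p$ approximate $F$ as in Theorem 3, with $\delta_k\le1$. Set

$$R=4C_1\sqrt k,\qquad P(x)=R\,p(u/R).$$

If $\|u\|_\infty\le R$, then $|F(u)-P|\le R\delta_k$. Otherwise we use Chebyshev's growth inequality: a polynomial of degree at most $k$ bounded by one on $[-1,1]$ is bounded by $(2|t|)^k$ for $|t|\ge1$. Applied along the line through $u$, it gives

$$|F(u)|+|P|\le3R\,(2\|u\|_\infty/R)^k .$$

By the choice of $R$, $\mathbb E_\lambda(2\|u\|_\infty/R)^k\le r2^{-k}$. Hence

$$\|f-P\|_{L^1(\lambda)}\le d\sqrt{2/k}+R\delta_k+3Rk^{d-1}2^{-k}\le C_d\frac{(\log k)^{d-2}}{\sqrt k}.$$

Each linear form $u_i$ has coefficient norm at most $\sqrt h$, so $\|P\|_c\le Re^kh^{k/2}\le Rh^k$. By (11), $|\int P\,d\Lambda|\le6RN^{-1/4}\le Ck^{-1/2}$. Inequality (10) gives the claimed bound.

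**Case 2: parameter set $\mathcal W_{1,\infty}$.** Let $R=1+\sqrt{2\log k}$ and $u=\operatorname{clip}(x/R)$, and query the monomials $u^\alpha$. Each coordinate satisfies $\mathbb P(|x_j|>1+t)\le2e^{-t^2/2}$, so $\mathbb E(|x_j|-R)_+\le2/k$.

Apply Theorem 3 to $f$ and put $P=R\,p(u)$. By (8) and homogeneity,

$$\|f-P\|_{L^1(\lambda)}\le\frac2k+R\delta_k,\qquad\Bigl|\int P\,d\Lambda\Bigr|\le\frac{2Re^k}N .$$

By (10), the error is at most $C_d\kappa^{-1}(\log\kappa)^{d-3/2}$. This completes the proof of Theorem 2. ∎

## Appendix D. Proofs for Section 3.3

### D.1 Proof of Corollary 2

Inequality (9) holds in every dimension and implies $d_{\mathcal F}\le2\delta_k+e^{2k}\,\mathrm{MMD}$. Taking $k=\lfloor(\log N)/4\rfloor$ proves (I).

For (II), apply (3) with $g$ equal to the feature map. Some $\theta$ then has $\mathrm{MMD}(\mu_\theta,\nu_\theta)\le2N^{-2}$, while (4) holds for every $\theta$. Case 1 of Appendix A.3 uses only $h\ge\log^2N$. ∎

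### D.2 Proof of Corollary 3

Use the construction of Appendix A with $N=n$, and compare $(\mu_\theta,\nu_\theta)$ with $(\nu_\theta,\nu_\theta)$. Only the first $n$ releases have different laws.

For the $i$-th channel, regard $g_i(x)=dR_i(\cdot\mid x)/dR_i(\cdot\mid0)$ as an element of $L^2(R_i(\cdot\mid0))$. This density takes values in $[e^{-1},e]$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}(R_i\mu_\theta\,\|\,R_i\nu_\theta)\le e\,\Bigl\|\int g_i\,d(\mu_\theta-\nu_\theta)\Bigr\|^2 .$$

Apply (3) to $g_i/e$ and sum over $i$. For some $\theta$, the total divergence is at most $4e^3n^{-3}\le1/2$. By Pinsker's inequality, the two transcripts are within total variation $1/2$. Le Cam's two-point argument and (4) give the lower bound.

For the upper bound, use Theorem 2 with budget $N'=\lceil n^{1/4}\rceil$. This satisfies (2) and changes $\kappa$ by a constant factor. Assign each query $g$ its own $\lfloor n/N'\rfloor$ samples from each distribution. A sample $x$ releases a random sign with mean $\frac{e-1}{e+1}g(x)$, which is a private channel. By Hoeffding's inequality, the rescaled differences of group means answer all queries within $1/N'$, except with probability at most $4N'e^{-cN'}\le1/4$. On that event the output may be arbitrary. ∎

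### D.3 Proof of Proposition 1

In Appendix A, replace $\pi_0,\pi_1$ by the uniform distributions on the two classes $\prod_lz_l=\pm1$. Under either law, any $K-1$ coordinates are independent uniform signs. Cauchy–Schwarz applied to two halves of the coordinates gives property 3.

Lemma 2 now applies to each $\pi_i$ and the uniform distribution, whose image does not depend on $\theta$. Use this image for both $\mu$ and $\nu$ in the null case. Let the oracle return the null expectation whenever it is admissible. The union bound in Appendix A.3 is unchanged.

The second difference of $j\mapsto|K-2j|$ equals $4$ at $j=K/2$ and vanishes elsewhere. So the gap in property 2 has magnitude

$$\Bigl|2^{-K}\sum_{j=0}^K(-1)^j\binom Kj|K-2j|\Bigr|=2^{-(K-2)}\binom{K-2}{K/2-1}\ge\frac c{\sqrt K}.$$

This multiplies (4) by $cK^{-1/2}$. ∎

### D.4 Proof of Proposition 2

Increase $\Delta$ to a perfect square. Given a graph with $V$ vertices, degree at most $\Delta$ and $h$ edges, orient its edges arbitrarily. Let $a_i\in\mathbb B$ be the signed incidence vector of vertex $i$, divided by $\sqrt\Delta$. Let $\mu$ be uniform on the list $\pm a_1,\dots,\pm a_V$, and let $\nu$ be the point mass at zero.

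Since $|\sigma(t)|\le|t|$, induction from depth two shows that every $f\in\mathcal N_d$ satisfies

$$\|f\|_{L^1(\mu)}\le\max_{\|w\|\le1}\mathbb E_\mu\sigma(w^Tx).$$

A single neuron attains this bound, and all networks vanish at zero. At every depth, therefore,

$$d_{\mathcal F}(\mu,\nu)=\frac1{2V}\max_{\|w\|\le1}\sum_i|w^Ta_i|=\frac1{2V}\max_{s\in\{\pm1\}^V}\Bigl\|\sum_is_ia_i\Bigr\|=\frac1V\sqrt{\frac{\operatorname{maxcut}}\Delta}.$$

Suppose the stated estimator exists. Run it on $n=2^{\lceil c'V\rceil}$ samples, where the constant $c'>0$ is small enough that the total time is at most $2^{c_0V}$ for large $V$. With probability at least $3/4$, its error is $o(V^{-1/2})$. Since $d_{\mathcal F}(\mu,\nu)\le V^{-1/2}$, the number $\Delta V^2\hat d^{\,2}$ then approximates the maximum cut within $o(V)$. This contradicts Assumption 1. ∎
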